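\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf A Global Strict Saddle Theorem for a Regularized Variational Quantum Eigensolver on Gapped Spin Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence guarantees for the Variational Quantum Eigensolver (VQE) typically require exponentially many parameters or a Hamiltonian with special algebraic structure. We prove such a guarantee with polynomially many parameters, for every open nearest-neighbor spin chain with fixed local dimension, bounded interactions, a constant spectral gap and bounded ground-state degeneracy. The ansatz is a sequential product of $n$ unitaries, each acting on $O(\log(n/\epsilon))$ qubits. Its energy alone can have second-order critical points with extensive error. We add an explicit regularizer, of size at most $\epsilon$ everywhere, which uses auxiliary gates to train each initial segment of the chain under a fixed list of boundary conditions. First, we show that the regularized objective has a quantitative strict saddle property on its entire domain: wherever the energy is more than $\epsilon$ above the ground energy, there is an inverse-polynomial gradient or an inverse-polynomial negative Hessian eigenvalue. Without any spectral assumption, the same holds for every fixed error in the energy density. Second, we prove that randomly perturbed Riemannian gradient descent reaches these accuracies from every initialization in polynomially many steps. Third, we show that polynomially many measurement shots suffice. The degrees of all polynomials are absolute constants, while the prefactors grow very rapidly as the gap decreases.
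\end{abstract}

\section{Introduction}

The Variational Quantum Eigensolver (VQE) \cite{peruzzo} searches for the ground state of a Hamiltonian $H$ by adjusting a quantum circuit so as to lower the measured energy. Its success depends on two separate facts: a small circuit must be able to represent the ground state, and local optimization must be able to find that circuit. The second is poorly understood. Gradients can be exponentially small \cite{mcclean}, shallow circuits can have many poor local minima \cite{anschuetz}, and training is NP-hard in the worst case \cite{bittel}.

Qin \cite{qin} recently studied the product-unitary objective
\begin{equation}\label{eq:g}
g(U_1,\dots,U_n)=\bra{0}U_n^\dagger\cdots U_1^\dagger\,H\,U_1\cdots U_n\ket{0},
\end{equation}
in which every factor ranges over the unitary group of the whole system. For one factor, every critical point is shown there to be a global minimum or a strict saddle. For several factors, Riemannian gradient descent (RGD) is shown to converge linearly once the energy is within half a spectral gap of the ground energy. Two obstacles separate these results from an efficient method. Each factor has exponentially many parameters, and the initial state must already have fidelity at least $1/2$ with the ground space. This raises the question: \emph{is there a product of small unitaries that can be trained from any starting point, for a class of interacting Hamiltonians specified only by locality and a condition on the low spectrum?}

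Earlier work approaches this question from three sides.
\begin{itemize}
\item \textbf{Overparameterized circuits.} Ref.~\cite{you} proves convergence when the number of parameters is polynomial in the dimension of the space explored by the circuit. Ref.~\cite{wiedmann} proves a convergence criterion for circuits that can move in every direction of the group they generate; see also \cite{larocca}. Both requirements are exponential in general, although the second is polynomial for free fermions.

\item \textbf{Sequential circuits.} These circuits prepare matrix product states \cite{schon}, the variational class behind the density matrix renormalization group \cite{white}. They can be trained by Riemannian methods \cite{hauru} and are free of barren plateaus \cite{barthel}. The closest landscape study is \cite{zhang}. It proves that the distribution of local minima does not depend on the orthogonality center, and deduces a benign landscape for a single local term. For sums of terms it relies on additional compatibility conditions and numerical evidence.

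\item \textbf{Algorithms for gapped chains.} Ground states of gapped chains obey an area law \cite{hastings,aklv,huang} and can be computed classically in polynomial time \cite{lvv,alvv}. These algorithms build candidate subspaces in a prescribed order and improve them with approximate ground-space projectors. They do not describe the critical points of a variational objective.
\end{itemize}

We answer the question for open nearest-neighbor chains, at the price of adding a uniformly small regularizer to \eqref{eq:g}. Our contributions are the following.
\begin{itemize}
\item \textbf{Landscape analysis:} We construct an objective $F$ with $g\le F\le g+\epsilon$ on a product of unitary groups of polynomial dimension. If the chain has a constant gap and bounded ground-state degeneracy, every approximate second-order critical point of $F$ has energy within $\epsilon$ of the ground energy (Theorem~\ref{thm:gapped}). Only the spectrum of the full Hamiltonian is constrained, so frustration, disorder and metastable phases are allowed. For an arbitrary chain, every such point has nearly optimal energy density (Theorem~\ref{thm:gapless}).

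\item \textbf{Convergence from any initialization:} Under the same assumptions, RGD on $F$ with occasional small random perturbations reaches these accuracies in polynomially many steps (Theorem~\ref{thm:rgd}).

\item \textbf{Noise robustness:} The guarantee persists when all gradients are estimated from polynomially many measurement shots (Theorem~\ref{thm:shots}).
\end{itemize}
Since gapped chains are classically tractable, these are results about trainability and imply no quantum advantage.

\medskip
\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of an operator, and $\|\cdot\|_F$ for the Frobenius norm. Operators are extended by the identity to registers on which they do not act. The state $\ket{0^j}$ is the all-zero state of sites $1,\dots,j$, and $\ket0$ is the all-zero state of whichever registers are present. If $x$ lives on some of the registers of $\psi$, then $\langle x|\psi\rangle$ is the partial inner product, a vector on the remaining registers.

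\section{Landscape Analysis of the Sequential Product-Unitary Circuit}

Throughout, a \emph{chain} is a Hamiltonian on $n\ge2$ sites of dimension $d\ge2$ of the form
\[
H=h_1+\dots+h_{n-1},\qquad 0\preceq h_i\preceq I,
\]
where $h_i$ acts on sites $i$ and $i+1$. Its least eigenvalue is $E_0$. We call the chain \emph{$(s,\Delta)$-gapped} if $E_0$ has multiplicity at most $s$ and every other eigenvalue is at least $E_0+\Delta$.

\subsection{Sequential Formulation}

Let $\sB=\C^\chi$ be a bond register. In \eqref{eq:g}, let $U_j$ be an arbitrary unitary on $\sB$ and site $j$. The register $\sB$ is discarded at the end of the circuit.

No value of $\chi$ makes the landscape of $g$ benign. Take $d=2$, $n\ge3$ and
\[
h_i=\ket{01}\bra{01}+\ket{10}\bra{10}+\tfrac12\ket{00}\bra{00}.
\]
This chain is $(1,1)$-gapped, with ground state $\ket{1\cdots1}$ and $E_0=0$. At $U_1=\dots=U_n=I$ the output is an eigenvector of energy $E=(n-1)/2$, so the gradient vanishes. The second derivative along any curve is $2\bra{\dot\psi}(H-E)\ket{\dot\psi}$. It is nonnegative, because the velocity $\dot\psi$ contains only strings with at most one flipped site, and such strings have energy at least $E$. Thus $g$ has a second-order critical point with extensive error.

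\subsection{Regularized Formulation}

In this example, no segment of the chain has an incentive to represent the true ground state, because its neighbors do not. We supply an incentive by also training each initial segment under many boundary conditions.

\paragraph{Boundary Conditions.} Fix an integer $m\ge1$. A \emph{boundary term} is an operator $b$ on $\C^d\otimes\C^q$ with $1\le q\le m$ and $0\preceq b\preceq mI$. Fix a list $\mathcal N$ of $K$ boundary terms such that every boundary term is within $1/m$, in spectral norm, of a member with the same $q$. By the usual volume bound we can, and do, take $K\le m(1+m^2)^{d^2m^2}$. The list depends on neither $n$ nor $H$.

For $1\le k\le n-1$ and $b\in\mathcal N$, let $b$ act on site $k$ and an auxiliary register $\sA=\C^q$. Introduce one more variable $V_{k,b}$, a unitary on $\sB$, site $k$ and $\sA$. Define
\begin{align*}
H_{k,b}&=h_1+\dots+h_{k-1}+b, & \zeta_{k,b}&=V_{k,b}\ket0,\\
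\psi_{k,b}&=U_1\cdots U_k\big(\ket{0^{k-1}}\otimes\zeta_{k,b}\big), & \ell_{k,b}&=\big\|(I-\ket0\bra0_k)\,\zeta_{k,b}\big\|^2 .
\end{align*}
Thus $\psi_{k,b}$ is the output of the gates $U_1,\dots,U_k$ on a trainable input. The penalty $\ell_{k,b}$ is the probability that this input does not leave site $k$ in the state $\ket0$.

\paragraph{Objective.} Given $\epsilon\in(0,1]$, put $\Lambda=n+m$ and $w=\epsilon/(nK\Lambda)$, and define
\begin{equation}\label{eq:F}
F=g(U_1,\dots,U_n)+w\sum_{k=1}^{n-1}\sum_{b\in\mathcal N}\Big(\bra{\psi_{k,b}}H_{k,b}\ket{\psi_{k,b}}+\frac{\ell_{k,b}}{m}\Big).
\end{equation}
Each summand lies in $[0,\Lambda]$. Hence $g\le F\le g+\epsilon$ and $0\le F\le n$ everywhere.

The domain $\mathcal M$ of $F$ is the product of the unitary groups of all the $U_j$ and $V_{k,b}$. Its Lie algebra $\mathfrak g$ consists of tuples $X$ of skew-Hermitian matrices, and carries the Frobenius inner product. At $\mathbf U\in\mathcal M$, the Riemannian gradient $\grad F\in\mathfrak g$ and the symmetric operator $\Hess F$ are defined by
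\[
F(\mathbf Ue^{X})=F(\mathbf U)+\langle\grad F,X\rangle+\tfrac12\langle X,\Hess F\,X\rangle+O(\|X\|_F^3).
\]
We set
\[
\gamma=\frac1{dKm\chi},
\]
and call a point \emph{$\gamma$-stationary} if $\|\grad F\|_F\le\gamma$ and $\Hess F\succeq-\gamma I$.

\paragraph{Global Landscape Structure.} Our main result is the following.

\begin{theorem}\label{thm:gapped}
Fix $d\ge2$, $s\ge1$ and $\Delta\in(0,1]$. There is an integer $m_0=m_0(d,s,\Delta)$, and for every $m\ge m_0$ a constant $C=C(d,s,\Delta,m)\ge1$, with the following property. Let $H$ be any $(s,\Delta)$-gapped chain, let $\epsilon\in(0,1]$, and let $\chi\ge Cn^9/\epsilon^3$. Then at every point of $\mathcal M$ at least one of the following holds.
\begin{enumerate}
\item \textbf{(Near-optimal energy.)} $g\le E_0+\epsilon$, and hence $F\le\min F+2\epsilon$.
\item \textbf{(Large gradient.)} $\|\grad F\|_F>\gamma$.
\item \textbf{(Negative curvature.)} $\Hess F$ has an eigenvalue below $-\gamma$.
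\end{enumerate}
In particular, at every local minimum of $F$ the state $U_1\cdots U_n\ket0$ has weight at least $1-\epsilon/\Delta$ on the ground space of $H$.
\end{theorem}

Appendix~\ref{app:gapped} contains the proof. For $\chi=\lceil Cn^9/\epsilon^3\rceil$, the threshold $\gamma$ is inverse polynomial and there are $O(n)$ variable gates. Each acts on $O(\log(n/\epsilon))$ qubits, and so can be compiled into polynomially many elementary gates \cite{shende}.

Without a gap, inverse-polynomial accuracy is QMA-hard even on a line \cite{agik}. The same objective nevertheless controls the energy density.

\begin{theorem}\label{thm:gapless}
Fix $d\ge2$ and $\eta\in(0,1]$. There is an integer $m_0=m_0(d,\eta)$, and for every $m\ge m_0$ a constant $C=C(d,m)\ge1$, with the following property. For every chain, every $\epsilon\in(0,1]$ and every $\chi\ge Cn^9/\epsilon^3$, each $\gamma$-stationary point of $F$ satisfies $g\le E_0+\eta n$.
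\end{theorem}

This is proved in Appendix~\ref{app:gapless}.

\paragraph{Mechanism of Trap Removal.} Both theorems rest on one lemma. Call each pair $a=(k,b)$ an \emph{auxiliary task} of level $k$, and set $w_a=w$ and $\mu_a=1/m$. The \emph{main task} has level $n$, with $H_a=H$, $\psi_a=U_1\cdots U_n\ket0$, $w_a=1$ and $\mu_a=0$. For every task, $\mathcal H_a$ denotes the space containing $\psi_a$, and $E_a=\bra{\psi_a}H_a\ket{\psi_a}$. Put
\[
W_j=U_1\cdots U_j,\qquad \Pi_j=W_j\big(I_{\sB}\otimes\ket{0^j}\bra{0^j}\big)W_j^\dagger,\qquad\Pi_0=I .
\]
The range of $\Pi_j$ consists of the states that $U_1,\dots,U_j$ can produce from the bond register. \emph{Cut $j$} separates $\sB$ and sites $1,\dots,j$ from all other registers. We write $\|\Theta\|_{*,j}$ for the sum of the Schmidt coefficients of $\Theta$ across this cut.

\begin{lemma}\label{lem:stationary}
Let $H$ be any chain. Put $\kappa=16\Lambda\chi^{-1/3}$ and $\kappa_a=\kappa/\sqrt{w_a}$, and assume that all $\kappa_a\le1$. At a $\gamma$-stationary point, every task $a$ of level $k$ satisfies the following.
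\begin{enumerate}
\item[(a)] $E_a\le\bra vH_a\ket v+\mu_a+2\kappa_a$ for every unit vector $v\in\mathcal H_a$ with $\Pi_{k-1}v=v$.
\item[(b)] If $a$ is auxiliary, then $\|\psi_a-\Pi_k\psi_a\|\le\sqrt m\,\kappa_a$.
\item[(c)] For every $\Theta\in\mathcal H_a$,
\[
\big|\bra\Theta(H_a-E_a)\ket{\psi_a}\big|\le(\mu_a+\kappa_a)\|\Theta\|+\kappa_a\sum_{j=1}^{k-1}\|\Theta\|_{*,j}.
\]
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:stationary}, uses the fact that a large bond register always has a nearly unused direction. If (b) or (c) failed substantially, that direction would supply negative curvature.

The lemma drives an induction along the chain. At each site, some member of $\mathcal N$ imitates the true right-hand environment. By (b), the solution of the corresponding task is stored in the shared gates. By (a), the next task does almost as well as any extension of this solution, which puts it within half a gap of the optimum. By (c), tested against a weakly entangled ground state, its error is then much smaller than half a gap, so errors do not accumulate. In this way the initialization condition of \cite{qin} becomes a consequence of stationarity.

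Several ingredients have a history. Keeping block states for several boundary conditions goes back to White and Noack \cite{whitenoack}. A net over boundary data of constant rank, and the alternation between extension and error reduction, are ideas of Landau, Vazirani and Vidick \cite{lvv}. Cutting off the energy of a half chain follows \cite{aklv}. Splitting the residual $(H-E)\psi$ along nested projectors is standard for matrix product states \cite{hubig}. Descent through an unused direction is familiar from low-rank factorization \cite{burer,haeffele}, and $\ell_{k,b}$ is a form of the quantum autoencoder loss \cite{romero}. What is new here is that all of these steps are forced at once by the first two derivatives of a single smooth function.

\section{Convergence Guarantee from Arbitrary Initialization}

Small random perturbations let gradient methods leave strict saddles \cite{jin}, also on manifolds \cite{criscitiello,sun}. We use a simple variant whose analysis tolerates inexact gradients. Let $p=\dim\mathcal M\le2nK(dm\chi)^2$, and set
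\[
L=8n^{5/2},\qquad N=2+\Big\lceil\frac{4L}\gamma\ln\frac{64L\sqrt p}\gamma\Big\rceil,\qquad\rho=\frac{\gamma^2}{2000\,NL^2\sqrt p}.
\]
An \emph{epoch} starting at $\mathbf U$ draws $X_0$ uniformly from the ball of radius $\rho$ in $\mathfrak g$, sets $\mathbf U^0=\mathbf Ue^{X_0}$, and performs the RGD updates
\begin{equation}\label{eq:rgd}
\mathbf U^{t+1}=\mathbf U^t\exp(-\widehat\nabla^t/L),\qquad t=0,\dots,N-1.
\end{equation}
Here $\widehat\nabla^t$ is an estimate of $\grad F(\mathbf U^t)$. The next epoch starts at $\mathbf U^N$.

\begin{theorem}\label{thm:rgd}
Let $H$ be any chain and let $\delta\in(0,1)$. Suppose that every gradient estimate has error at most $L\rho^2$ in Frobenius norm. From any initial point, with probability at least $1-\delta$, one of the first
\[
S=\Big\lceil\frac{2n}{L\rho^2}+72\ln\frac1\delta\Big\rceil
\]
epochs starts at a $\gamma$-stationary point. At this point $g\le E_0+\epsilon$ under the hypotheses of Theorem~\ref{thm:gapped}, and $g\le E_0+\eta n$ under those of Theorem~\ref{thm:gapless}.
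\end{theorem}

See Appendix~\ref{app:rgd} for the proof. For $\chi=\lceil Cn^9/\epsilon^3\rceil$, the total number $SN$ of updates is polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$, and the degree does not depend on $d$, $s$, $\Delta$ or $\eta$. All gates are updated simultaneously with one step size. The induction along the chain occurs only in the analysis.

\section{Noise Robustness}

We now estimate everything from measurements. Expanding \eqref{eq:F} into local terms gives
\begin{equation}\label{eq:terms}
F=\sum_ic_i\bra{\phi_i}O_i\ket{\phi_i},\qquad c_i>0,\quad 0\preceq O_i\preceq I,\quad\sum_ic_i\le n .
\end{equation}
Each $\phi_i$ is prepared from $\ket0$ by at most $n$ distinct variable gates, and each $O_i$ acts on a space of constant dimension. One \emph{shot} picks $i$ with probability proportional to $c_i$, measures $O_i$ in $\phi_i$, and multiplies the outcome by $\sum_ic_i$. This is a randomized form of the coefficient-proportional allocation discussed in \cite{qin}. It is an unbiased estimate of $F$ with values in $[0,n]$, and $g$ is estimated in the same way.

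\begin{theorem}\label{thm:shots}
Assume the hypotheses of Theorem~\ref{thm:gapped}, with $\chi=\lceil Cn^9/\epsilon^3\rceil$. Run $S$ epochs from any initial point, estimating gradients by finite differences of shot averages. Among the starting points of these epochs, return the one with the lowest estimated value of $g$. A total number of shots polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$ suffices for the returned point to satisfy
\[
g\le E_0+2\epsilon
\]
with probability at least $1-2\delta$. Under the hypotheses of Theorem~\ref{thm:gapless}, the same holds with the bound $E_0+\eta n+\epsilon$.
\end{theorem}

Appendix~\ref{app:shots} gives the proof and an explicit shot count. Here the statistical noise enters every update, and the conclusion concerns the true energy of the returned circuit. Gate errors are not modeled.

\section{Conclusion}

On a nearest-neighbor chain with a constant gap and bounded ground-state degeneracy, a regularizer of size $\epsilon$ removes every second-order critical point whose energy error exceeds $\epsilon$ from a sequential circuit of polynomial size. Perturbed RGD therefore trains the circuit from any initialization with polynomially many shots.

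The result has three limitations. It concerns $F$, since the corresponding statement for $g$ alone is false. The variables are unitaries on logarithmically many qubits, and we make no claim about the landscape in the angles of a compiled circuit. Finally, the bounds are far from practical: with the known area-law estimates, our bound on $K$ is roughly doubly exponential in $1/\Delta$. It would be valuable to know whether a few adaptively chosen boundary conditions can replace the list $\mathcal N$.

\appendix

\section{Proof of Lemma~\ref{lem:stationary}}\label{app:stationary}

Since $U_j$ does not act on sites $1,\dots,j-1$, we have $\Pi_{j-1}=W_j\ket{0^{j-1}}\bra{0^{j-1}}W_j^\dagger$. Hence
\[
Z_j:=\Pi_{j-1}-\Pi_j=W_j\Big(\ket{0^{j-1}}\bra{0^{j-1}}\otimes(I-\ket0\bra0_j)\Big)W_j^\dagger
\]
is a projector on the left side of cut $j$. A task of level $k$ satisfies $\Pi_{k-1}\psi_a=\psi_a$, so $Z_j\psi_a=0$ for $j<k$. For an auxiliary task, $\ell_a=\|Z_k\psi_a\|^2$. Note also that $e^{uX}U=Ue^{uU^\dagger XU}$, so stationarity can be tested by multiplying a gate on either side.

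\paragraph{Step 1: Varying the input gate of one task.} The gate $V_{k,b}$ occurs only in the task $(k,b)$, and $U_n$ occurs only in the main task. As this gate varies, $\psi_a$ ranges over the unit sphere of $\ran\Pi_{k-1}\subseteq\mathcal H_a$. Up to a constant, $F$ equals $w_a\bra{\psi_a}H'\ket{\psi_a}$, where $H'$ is the compression of $H_a+\mu_aZ_k$ to this subspace. Let $E'=\bra{\psi_a}H'\ket{\psi_a}$.

For a unit vector $v\perp\psi_a$ in the subspace, the curve $\cos u\,\psi_a+\sin u\,v$ is generated by a direction of Frobenius norm $\sqrt2$. The first two derivatives of $F$ along it are $2w_a\re\bra vH'\ket{\psi_a}$ and $2w_a(\bra vH'\ket v-E')$. Since $\gamma\le1/\chi\le\kappa^2$, we have $\gamma/w_a\le\kappa_a^2\le\kappa_a$. Stationarity therefore gives
\[
\|(H'-E')\psi_a\|\le\kappa_a,\qquad\bra vH'\ket v\ge E'-\kappa_a .
\]
Writing $H'-E'$ in blocks relative to $\psi_a$ and its orthogonal complement, we obtain $H'-E'\succeq-2\kappa_aI$. Since $E_a\le E'$ and $0\preceq Z_k\preceq I$, this proves (a). The first inequality also gives
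\begin{equation}\label{eq:head}
\|\Pi_{k-1}(H_a-E_a)\psi_a\|\le\mu_a+\kappa_a .
\end{equation}

\paragraph{Step 2: A nearly unused direction.} Fix $1\le j\le n-1$ and a unit vector $\hat x\in\ran Z_j$ on the left side of cut $j$. Then $\hat x=W_j(\ket{0^{j-1}}\otimes x)$, where $x$ is a unit vector on $\sB$ and site $j$ that is orthogonal to $\sB\otimes\ket0$. In Steps 2--4, the index $a$ runs over the tasks of level greater than $j$. Define
\[
\lambda^2=w\sum_{b\in\mathcal N}\|\langle\hat x|\psi_{j,b}\rangle\|^2,\qquad G^2=\sum_aw_a\|\langle\hat x|H_a\psi_a\rangle\|^2 .
\]
We will show that $\lambda\le\kappa$ and $G\le\kappa$.

Write $\psi_a=W_j(\ket{0^j}\otimes\xi_a)$. Define a map from $\sB$ and site $j+1$ to site $j+1$ by
\[
M=\bra{\hat x}(h_1+\dots+h_j)W_j\ket{0^j},\qquad\|M\|\le\Lambda,\quad\|M\|_F\le\sqrt d\,\Lambda .
\]
The remaining terms of $H_a$ act to the right of cut $j$, and $\langle\hat x|\psi_a\rangle=0$. Therefore
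\begin{equation}\label{eq:M}
\langle\hat x|H_a\psi_a\rangle=M\xi_a .
\end{equation}
The map $M$ is the same for all these tasks, which is why their contributions below cannot cancel.

Form the direct sums
\[
\Xi=\bigoplus_a\sqrt{w_a}\,\ket{0^j}\otimes\xi_a,\qquad\widetilde H=\bigoplus_aW_j^\dagger H_aW_j .
\]
Then $\|\widetilde H\|\le\Lambda$ and $\|\Xi\|^2+wK\le2$. Averaging over an orthonormal basis of $\sB$ gives a unit vector $e\in\sB$ with
\begin{equation}\label{eq:spare}
\|\langle e|\Xi\rangle\|^2+\Lambda^{-2}\|\langle e|\widetilde H\Xi\rangle\|^2+w\sum_b\|\langle e|\zeta_{j,b}\rangle\|^2\le\frac4\chi=:\sigma^2 .
\end{equation}
Let $Q$ be the operator $\xi\mapsto e\otimes M\xi$ on $\sB$ and site $j+1$. By \eqref{eq:M} and \eqref{eq:spare},
\[
\|Q\Xi\|=G,\qquad\|Q^\dagger\Xi\|\le\Lambda\sigma .
\]
Define the skew-Hermitian operators
\[
X=\ket x\bra{e,0}-\ket{e,0}\bra x\ \text{ on $\sB$ and site $j$},\qquad Y=Q-Q^\dagger\ \text{ on $\sB$ and site $j+1$}.
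\]
Let $\varphi(\alpha,\beta)$ be the value of $F$ after the substitutions
\[
U_j\mapsto U_je^{\alpha X},\qquad V_{j,b}\mapsto e^{-\alpha X}V_{j,b}\ \ (b\in\mathcal N),\qquad U_{j+1}\mapsto e^{\beta Y}U_{j+1}.
\]
Tasks of level below $j$ are unaffected. For tasks of level $j$ only the penalty changes, and for higher levels only the energy changes. Explicitly,
\begin{align*}
\varphi(\alpha,\beta)=\text{const}&+\big\langle e^{\alpha X}e^{\beta Y}\Xi,\ \widetilde He^{\alpha X}e^{\beta Y}\Xi\big\rangle\\
&+\frac wm\sum_b\big\|\cos\alpha\,\langle x|\zeta_{j,b}\rangle-\sin\alpha\,\langle e,0|\zeta_{j,b}\rangle\big\|^2 .
\end{align*}
For $0\le\tau\le1/(2\Lambda)$, the direction $(\alpha,\beta)=(1,-\tau)$ has squared Frobenius norm at most $2+2Km+4d\Lambda^2\tau^2\le3dKm$. Stationarity thus implies, with all derivatives taken at the origin,
\begin{equation}\label{eq:second}
\varphi_{\alpha\alpha}-2\tau\varphi_{\alpha\beta}+\tau^2\varphi_{\beta\beta}\ge-3dKm\gamma\ge-\sigma^2 .
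\end{equation}

\paragraph{Step 3: Bounding $\lambda$.} In $\Xi$, site $j$ is in the state $\ket0$. Hence $\|X\Xi\|=\|\langle e|\Xi\rangle\|\le\sigma$ and $X^2\Xi=-\ket e\bra e\,\Xi$. Moreover $\langle x|\zeta_{j,b}\rangle=\langle\hat x|\psi_{j,b}\rangle$. By \eqref{eq:spare},
\begin{align}
\varphi_{\alpha\alpha}&=2\langle X\Xi,\widetilde HX\Xi\rangle+2\re\langle\widetilde H\Xi,X^2\Xi\rangle+\frac{2w}m\sum_b\Big(\|\langle e,0|\zeta_{j,b}\rangle\|^2-\|\langle x|\zeta_{j,b}\rangle\|^2\Big)\nonumber\\
&\le6\Lambda\sigma^2-\frac{2\lambda^2}m.\label{eq:aa}
\end{align}
Taking $\tau=0$ in \eqref{eq:second} gives $\lambda^2\le\frac72m\Lambda\sigma^2=14m\Lambda/\chi\le\kappa^2$.

\paragraph{Step 4: Bounding $G$.} If $G\le8\Lambda\sigma=16\Lambda\chi^{-1/2}$, then $G\le\kappa$. Suppose instead that $\Lambda\sigma<G/8$, so that $\|Y\Xi\|\le\frac98G$. Using $\|Y\|\le2\Lambda$ and $\|\Xi\|\le\sqrt2$, we get
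\[
\varphi_{\beta\beta}=2\langle Y\Xi,\widetilde HY\Xi\rangle+2\re\langle\widetilde H\Xi,Y^2\Xi\rangle\le4\Lambda\|Y\|\,\|\Xi\|\,\|Y\Xi\|\le16\Lambda^2G .
\]
Next, $W_jXY(\ket{0^j}\otimes\xi_a)=\hat x\otimes\langle e|Y\xi_a\rangle$. Together with \eqref{eq:M}, this gives $\langle\widetilde H\Xi,XY\Xi\rangle=\langle Q\Xi,Y\Xi\rangle$. Therefore
\[
\varphi_{\alpha\beta}=2\re\langle Q\Xi,Y\Xi\rangle+2\re\langle X\Xi,\widetilde HY\Xi\rangle\ge2G^2-2\Lambda\sigma G-\tfrac94\Lambda\sigma G\ge G^2 .
\]
Take $\tau=G/(16\Lambda^2)$, which is admissible because $G\le\sqrt2\Lambda$. Then \eqref{eq:second} and \eqref{eq:aa} yield
\[
-\sigma^2\le6\Lambda\sigma^2-\frac{G^3}{16\Lambda^2}.
\]
Hence $G^3\le112\Lambda^3\sigma^2=448\Lambda^3/\chi$, and again $G\le\kappa$.

\paragraph{Step 5: Proof of (b) and (c).} The vector $\hat x$ was arbitrary. For an auxiliary task of level $k$, Step 3 with $j=k$ shows that all Schmidt coefficients of $Z_k\psi_a=\psi_a-\Pi_k\psi_a$ across cut $k$ are at most $\kappa_a$. There are at most $\dim\sA\le m$ of them, which proves (b).

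For any task of level $k$ and any $j<k$, Step 4 shows that all Schmidt coefficients of $Z_j(H_a-E_a)\psi_a=Z_jH_a\psi_a$ across cut $j$ are at most $\kappa_a$. By duality of the spectral and trace norms,
\[
|\bra\Theta Z_j(H_a-E_a)\ket{\psi_a}|\le\kappa_a\|\Theta\|_{*,j}.
\]
Now (c) follows from $I=\Pi_{k-1}+\sum_{j<k}Z_j$ and \eqref{eq:head}. \qed

\section{Proof of Theorem~\ref{thm:gapped}}\label{app:gapped}

We use the notation $\bar H$, $\mathcal G$, $\|\cdot\|_E$ and the constants $R$, $c_1$ of Appendix~\ref{app:aux}.

\paragraph{Step 1: Choice of constants.} Put $c_2=16c_1^2+25$ and $c_3=\sqrt{c_2}+1$. Choose $\theta\ge144$, depending only on $\Delta$, so large that
\begin{equation}\label{eq:theta}
\frac{c_1}\theta+\frac{2c_3}{\sqrt{\theta\Delta}}\le\frac{\sqrt\Delta}4,\qquad\frac1\theta+\frac3{\sqrt\theta}+\frac{2c_3}{\theta\sqrt\Delta}\le\frac12,\qquad\frac5{\theta^2}\le\frac\Delta4 .
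\end{equation}
Let $m\ge m_0:=\lceil R^4\theta^4\rceil$. If $\chi\ge Cn^9/\epsilon^3$, then $\kappa\le16\Lambda\epsilon/(C^{1/3}n^3)$. Also $\Lambda\le(m+1)n$ and $w^{-1/2}\le n\sqrt{K(m+1)/\epsilon}$. We can therefore choose $C=C(d,s,\Delta,m)$ so that
\begin{equation}\label{eq:kappa}
8nR\kappa\le\epsilon,\qquad8nR\kappa_a\le m^{-2}\quad\text{for every task }a .
\end{equation}
Fix a $\gamma$-stationary point. We must show that $g\le E_0+\epsilon$.

\paragraph{Step 2: One task at each level.} For $k<n$, let $T_k$ and $H_R$ be the operators of Lemma~\ref{lem:compress} at cut $k$. Let $J_k:\C^q\to\ran T_k$ be a surjective isometry. We have $q\le m$, and $q\ge1$ by \eqref{eq:Tground}. The operator
\[
b_k^*=J_k^\dagger(h_k+H_R)J_k
\]
satisfies $0\preceq b_k^*\preceq(\theta+1)I$, so it is a boundary term. Choose $b_k\in\mathcal N$ within $1/m$ of it, and let $a(k)=(k,b_k)$. For $k=n$, let $a(n)$ be the main task and put $T_n=J_n=I$. Then \eqref{eq:Tany} and \eqref{eq:Tground} hold for $T_n$ as well.

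The operators $h_1+\dots+h_{k-1}+b_k^*$ and $J_k^\dagger\bar HJ_k$ differ by a multiple of the identity. Hence, for every $k\le n$, there is a real number $\omega_k$ with
\begin{equation}\label{eq:imitate}
\big\|H_{a(k)}-\omega_kI-J_k^\dagger\bar HJ_k\big\|\le\mu_{a(k)} .
\end{equation}
Define the unit vector $\Psi_k=J_k\psi_{a(k)}$ on $\sB$ and the whole chain, and its excess energy $x_k=\|\Psi_k\|_E^2$. In particular, $x_n=g-E_0$.

\paragraph{Step 3: Error reduction.} We claim that if $x_k\le\Delta/2$, then
\begin{equation}\label{eq:polish}
x_k\le c_2/\theta^2\quad\text{if }k<n,\qquad x_k\le\epsilon\quad\text{if }k=n .
\end{equation}
Write $a=a(k)$, and let $\Omega$ be the projection of $\Psi_k$ onto $\mathcal G$. Then $\langle\Omega|\Psi_k\rangle=\|\Omega\|^2\ge1-x_k/\Delta\ge\frac12$. By \eqref{eq:Tground},
\[
|\langle T_k\Omega|\Psi_k\rangle|\ge\frac12-\frac3{\sqrt\theta}\ge\frac14 .
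\]
Let $\Theta=J_k^\dagger T_k\Omega$, so that $J_k\Theta=T_k\Omega$ and $\|\Theta\|\le1$. For $j<k$, the contraction $J_k^\dagger T_k$ acts to the right of cut $j$, so $\|\Theta\|_{*,j}\le\|\Omega\|_{*,j}\le R$. By \eqref{eq:imitate}, the operators $H_a-E_a$ and $J_k^\dagger(\bar H-x_k)J_k$ differ by at most $2\mu_a$ in norm. Lemma~\ref{lem:stationary}(c) now gives
\[
\big|\bra{T_k\Omega}(\bar H-x_k)\ket{\Psi_k}\big|\le3\mu_a+nR\kappa_a .
\]
Since $\bar H\succeq0$, the Cauchy--Schwarz inequality gives
\[
|\bra{T_k\Omega}\bar H\ket{\Psi_k}|\le\|T_k\Omega\|_E\sqrt{x_k}\le\frac{x_k}8+2\|T_k\Omega\|_E^2 .
\]
Combining the last three displays,
\[
x_k\le16\|T_k\Omega\|_E^2+24\mu_a+8nR\kappa_a .
\]
For $k<n$, this is at most $16c_1^2/\theta^2+25/m\le c_2/\theta^2$ by \eqref{eq:Tground} and \eqref{eq:kappa}. For $k=n$, the first two terms vanish and the last is $8nR\kappa\le\epsilon$. This proves \eqref{eq:polish}.

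\paragraph{Step 4: Passing to the next site.} We prove by induction on $k$ that $x_k\le\Delta/2$. We first find a vector $v$ on $\sB$ and the whole chain with
\begin{equation}\label{eq:v}
\Pi_{k-1}v=v,\qquad1-1/\theta\le\|v\|\le1,\qquad\|v\|_E\le c_3/\theta .
\end{equation}
For $k=1$, any unit vector in $\mathcal G$ will do. For $k>1$, take $v=\Pi_{k-1}\Psi_{k-1}$. Since $\Pi_{k-1}$ and $J_{k-1}$ act on different registers, Lemma~\ref{lem:stationary}(b) and \eqref{eq:kappa} give
\[
\|v-\Psi_{k-1}\|\le\sqrt m\,\kappa_{a(k-1)}\le\frac1{\theta\sqrt n}.
\]
Now \eqref{eq:v} follows from $\|\bar H\|\le n$ and from \eqref{eq:polish} at level $k-1$.

Write $v=\Omega+\Gamma$ with $\Omega\in\mathcal G$ and $\Gamma\perp\mathcal G$. Then $\|\Gamma\|_E\le c_3/\theta$ and $\|\Gamma\|\le c_3/(\theta\sqrt\Delta)$. By \eqref{eq:Tany}, \eqref{eq:Tground} and \eqref{eq:theta},
\begin{align*}
\|T_kv\|_E&\le\frac{c_1}\theta+\Big(\frac{c_3^2}{\theta^2}+\frac{3c_3^2}{\theta\Delta}\Big)^{1/2}\le\frac{\sqrt\Delta}4,\\
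\|T_kv\|&\ge\|v\|-\|T_k\Omega-\Omega\|-2\|\Gamma\|\ge\frac12 .
\end{align*}
Thus the unit vector $J_k^\dagger T_kv/\|T_kv\|\in\mathcal H_{a(k)}$ has expectation at most $\Delta/4$ for $J_k^\dagger\bar HJ_k$. It is fixed by $\Pi_{k-1}$, because $J_k^\dagger T_k$ acts only on sites beyond $k$. Lemma~\ref{lem:stationary}(a) and two uses of \eqref{eq:imitate} give
\[
x_k\le\frac\Delta4+\frac3m+2\kappa_{a(k)}\le\frac\Delta4+\frac5{\theta^2}\le\frac\Delta2 .
\]
This completes the induction. By \eqref{eq:polish}, $g-E_0=x_n\le\epsilon$. The remaining assertions follow from $E_0\le g\le F\le g+\epsilon$ and the spectral gap. \qed

\section{Proof of Theorem~\ref{thm:gapless}}\label{app:gapless}

Let $r=\lceil2/\eta\rceil$ and $m\ge m_0:=\max\{d^r,\lceil10/\eta\rceil\}$. As in \eqref{eq:kappa}, choose $C$ so that $8n\kappa_a\le m^{-2}$ for every task. Divide the chain into consecutive blocks of $r$ sites, the last of which may be shorter. Let $z(k)$ be the last site of the block containing $k$, and put $H^{(k)}=h_1+\dots+h_{z(k)-1}$.

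For $k<n$, identify $\sA$ with sites $k+1,\dots,z(k)$, so that $\sA=\C$ when $z(k)=k$. Then $h_k+\dots+h_{z(k)-1}$ is a boundary term. Hence some task $a(k)$ of level $k$ satisfies $\|H_{a(k)}-H^{(k)}\|\le1/m$. Let $a(n)$ be the main task.

Fix a $\gamma$-stationary point and put $y_k=\bra{\psi_{a(k)}}H^{(k)}\ket{\psi_{a(k)}}$. Lemma~\ref{lem:stationary}(a) gives
\begin{equation}\label{eq:block}
y_k\le\bra vH^{(k)}\ket v+4/m\qquad\text{for every unit vector $v\in\mathcal H_{a(k)}$ with }\Pi_{k-1}v=v .
\end{equation}
For $k>1$, let $v'$ be the normalization of $\Pi_{k-1}\psi_{a(k-1)}$. By Lemma~\ref{lem:stationary}(b), its trace distance from $\psi_{a(k-1)}$ is at most $\sqrt m\,\kappa_{a(k-1)}\le1/(nm)$. Hence $\bra{v'}H^{(k-1)}\ket{v'}\le y_{k-1}+1/m$. There are two cases.
\begin{itemize}
\item If $k$ is not the first site of its block, then $H^{(k)}=H^{(k-1)}$. Taking $v=v'$ in \eqref{eq:block} gives $y_k\le y_{k-1}+5/m$.
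\item If $k$ is the first site of its block, let $E_{\rm bl}$ be the least eigenvalue of the sum of the terms inside that block. Take $v$ to be the tensor product of $v'$ with a corresponding eigenvector. Since $h_{k-1}\preceq I$, we get $y_k\le y_{k-1}+E_{\rm bl}+1+5/m$.
\end{itemize}
Similarly, $y_1\le E_{\rm bl}+4/m$ for the first block, because $\Pi_0=I$. The terms joining blocks are positive semidefinite, so the energies $E_{\rm bl}$ sum to at most $E_0$. Summing over $k$,
\[
g=y_n\le E_0+\frac nr+\frac{5n}m\le E_0+\eta n .
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:rgd}}\label{app:rgd}

In this appendix, norms on $\mathfrak g$ are Frobenius norms. We write $\nabla=\grad F$ and $\nabla^t=\nabla(\mathbf U^t)$.

\paragraph{Step 1: Smoothness.} Let $D_XF(\mathbf U)=\frac d{du}F(\mathbf Ue^{uX})|_{u=0}$. In each term of \eqref{eq:terms}, $D_X$ inserts a component of $X$ next to one of at most $n$ gates, in the bra or in the ket. The spectral norms of these components sum to at most $\sqrt n\|X\|$. Hence
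\[
|D_{X_1}\cdots D_{X_j}F|\le n(2\sqrt n)^j\prod_i\|X_i\|\le L\prod_i\|X_i\|\qquad(j\le3).
\]
Define $\mathcal J$ by $\langle Y,\mathcal JX\rangle=D_XD_YF$, so that $\frac d{du}\nabla(\mathbf Ue^{uX})=\mathcal J(\mathbf Ue^{uX})X$. Both $\nabla$ and $\mathcal J$ are $L$-Lipschitz for the geodesic distance. The symmetric part of $\mathcal J$ is $\Hess F$. Its antisymmetric part has norm at most $\|\nabla\|$, since $D_XD_Y-D_YD_X=D_{[X,Y]}$ and $\|[X,Y]\|\le2\|X\|\|Y\|$. Consequently, if the curve $\mathbf U'e^{uX}$, $0\le u\le1$, stays within distance $\varrho$ of $\mathbf U$, then
\begin{equation}\label{eq:lin}
\big\|\nabla(\mathbf U'e^X)-\nabla(\mathbf U')-\Hess F(\mathbf U)X\big\|\le\big(L\varrho+\|\nabla(\mathbf U)\|\big)\|X\| .
\end{equation}

\paragraph{Step 2: Change of $F$ in one epoch.} Taylor's formula and \eqref{eq:rgd} give
\[
F(\mathbf U^{t+1})\le F(\mathbf U^t)-\frac{\|\nabla^t\|^2}{2L}+\frac{\|\widehat\nabla^t-\nabla^t\|^2}{2L}.
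\]
For the initial perturbation, expanding around $\mathbf U^0$ gives
\[
F(\mathbf U^0)\le F(\mathbf U)+\rho\|\nabla^0\|+\frac{L\rho^2}2\le F(\mathbf U)+\frac{\|\nabla^0\|^2}{4L}+\frac{3L\rho^2}2 .
\]
Since $N\rho^2\le1$, we obtain
\[
F(\mathbf U^N)\le F(\mathbf U)+2L\rho^2-\frac1{4L}\sum_{t<N}\|\nabla^t\|^2 .
\]
Call the epoch \emph{quiet} if $\|\nabla^t\|\le4L\rho$ for all $t<N$. A quiet epoch raises $F$ by at most $2L\rho^2$. Any other epoch lowers $F$ by at least $2L\rho^2$.

\paragraph{Step 3: Quiet epochs are unlikely away from stationary points.} Suppose that $\mathbf U$ is not $\gamma$-stationary. A quiet epoch requires $\|\nabla(\mathbf U)\|\le5L\rho$, so assume this. Since $5L\rho\le\gamma$, there is a unit vector $v\in\mathfrak g$ with $\Hess F(\mathbf U)v=-\gamma'v$ and $\gamma<\gamma'\le L$. Put $z_*=\gamma\rho/(16\sqrt p)$, and call $X_0$ \emph{unlucky} if
\[
\big|\langle v,\nabla(\mathbf U)\rangle-\gamma'\langle v,X_0\rangle\big|<2z_* .
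\]
The density of $\langle v,X_0\rangle/\rho$ is at most $\sqrt p$, so this event has probability at most $1/4$.

Suppose that $X_0$ is not unlucky and the epoch is quiet. Every update then has length at most $5\rho$, so the whole epoch stays within distance $6N\rho$ of $\mathbf U$. Let $z_t=\langle v,\nabla^t\rangle$. By \eqref{eq:lin} and the bound on the gradient error,
\[
|z_0|\ge2z_*-6L\rho^2\ge z_*,\qquad|z_{t+1}|\ge\Big(1+\frac\gamma L\Big)|z_t|-56NL\rho^2 .
\]
The choice of $\rho$ gives $56NL\rho^2\le\gamma z_*/(2L)$. By induction, $|z_t|\ge(1+\gamma/(2L))^tz_*$. The choice of $N$ then gives $|z_{N-1}|>(64L\sqrt p/\gamma)z_*=4L\rho$, a contradiction. Thus an epoch that starts at a point which is not $\gamma$-stationary can be quiet only if its perturbation is unlucky.

\paragraph{Step 4: Counting epochs.} Given the past, each epoch has an unlucky perturbation with probability at most $1/4$, where we count none at starting points not covered by Step 3. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-S/72}\ge1-\delta$, at most $S/3$ of the first $S$ perturbations are unlucky. On this event, if none of the $S$ starting points were $\gamma$-stationary, then $F$ would fall by at least $2L\rho^2S/3>n$. This contradicts $0\le F\le n$. \qed

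\section{Proof of Theorem~\ref{thm:shots}}\label{app:shots}

Fix an orthonormal basis $X_1,\dots,X_p$ of $\mathfrak g$, and put $u=\rho^2/\sqrt p$ and $\nu=Lu^2/4$. Estimate the $i$-th coordinate of the gradient by $(\widehat F(\mathbf Ue^{uX_i})-\widehat F(\mathbf U))/u$, where $\widehat F$ denotes an average of fresh shots. If both averages are accurate to $\nu$, this coordinate has error at most $Lu/2+2\nu/u=Lu$. The whole gradient then has error at most $\sqrt p\,Lu=L\rho^2$.

The run uses $A=SN(p+1)+S$ averages, including one estimate of $g$ per epoch. Use
\[
\Big\lceil\frac{n^2}{2\nu^2}\ln\frac{2A}\delta\Big\rceil
\]
shots for each. By Hoeffding's inequality, applied conditionally on the past, all averages are accurate to $\nu$ with probability at least $1-\delta$. The event in Step 4 of Appendix~\ref{app:rgd} also has probability at least $1-\delta$, whatever the gradient estimates are.

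When both events occur, some epoch starts at a $\gamma$-stationary point. The energy of the returned point exceeds the energy of that point by at most $2\nu\le\gamma\le\epsilon$. Theorems~\ref{thm:gapped} and~\ref{thm:gapless} now give the two bounds. Finally, $A$ and $1/\nu$ are polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$. \qed

\section{Auxiliary Material}\label{app:aux}

The only result from many-body theory that we use is the area law for the R\'enyi entropy of order $1/2$.

\begin{lemma}[Area law \cite{huang}; see also \cite{aklv,alvv}]\label{lem:area}
For all $d$, $s$ and $\Delta>0$ there is a constant $R_0\ge1$, independent of $n$, such that the Schmidt coefficients of every unit ground state of an $(s,\Delta)$-gapped chain, across every bond, sum to at most $R_0$.
\end{lemma}

Let $H$ be $(s,\Delta)$-gapped with $\Delta\le1$, and put $R=sR_0$. Regard $\bar H=H-E_0I$ as an operator on $\sB$ and the chain. Let $\mathcal G$ be its kernel, and write $\|v\|_E^2=\bra v\bar H\ket v$. The next lemma replaces the right half of the chain by a space of constant dimension and bounded energy.

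\begin{lemma}\label{lem:compress}
Every $\Omega\in\mathcal G$ with $\|\Omega\|\le1$ satisfies $\|\Omega\|_{*,j}\le R$ for $1\le j\le n-1$.

Moreover, let $1\le k\le n-1$ and $\theta\ge1$, and let $H_R$ be $h_{k+1}+\dots+h_{n-1}$ minus its least eigenvalue. There is a contraction $T$ on sites $k+1,\dots,n$, of rank at most $\lceil R^4\theta^4\rceil$ and with range in the spectral subspace $\{H_R\le\theta\}$, such that
\begin{align}
&\|Tv\|_E^2\le\|v\|_E^2+3\theta\|v\|^2&&\text{for all }v,\label{eq:Tany}\\
&\|T\Omega\|_E\le c_1/\theta,\qquad\|T\Omega-\Omega\|\le3/\sqrt\theta&&\text{for all }\Omega\in\mathcal G\text{ with }\|\Omega\|\le1.\label{eq:Tground}
\end{align}
The constant $c_1$ depends only on $\Delta$.
\end{lemma}

\begin{proof}
Let $\Omega_1,\dots,\Omega_{s'}$, with $s'\le s$, be an orthonormal basis of ground states of the chain. Put $\widehat\Omega=\sum_i\ket i\otimes\Omega_i$, where the label $i$ lies on the left side of every cut. By Lemma~\ref{lem:area}, $\|\widehat\Omega\|\le\|\widehat\Omega\|_{*,j}\le R$. Every $\Omega\in\mathcal G$ with $\|\Omega\|\le1$ is obtained from $\widehat\Omega$ by applying a contraction $\C^{s'}\to\sB$ to the label. This proves the first assertion.

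\emph{Energy of contractions.} Let $H_L$ be $h_1+\dots+h_{k-1}$ minus its least eigenvalue. The sum of the least eigenvalues of the two half chains lies in $[E_0-1,E_0]$. Hence
\begin{equation}\label{eq:split}
\bar H=H_L+H_R+h',\qquad H_L,H_R\succeq0,\qquad\|h'\|\le1,
\end{equation}
where $h'$ differs from $h_k$ by a multiple of the identity. Let $T$ be any contraction on sites $k+1,\dots,n$ with range in $\{H_R\le\theta\}$. It commutes with $H_L^{1/2}$, so
\[
\|Tv\|_E^2\le\bra vH_L\ket v+(\theta+1)\|v\|^2\le\|v\|_E^2+(\theta+2)\|v\|^2 .
\]
Thus \eqref{eq:Tany} holds for every such contraction.

\emph{Energy cutoff.} Fix a smooth function $f:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Write $f(y)=\int\hat f(u)e^{iuy}\,du$, and let $\Phi=f(H_R/\theta)$. At most one term of $H_R$ fails to commute with $h_k$, so $\|[h_k,e^{iuH_R}]\|\le2|u|$. It follows that $\|[h_k,\Phi]\|\le c_0/\theta$, where $c_0=2\int|u\hat f(u)|\,du$.

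Let $\Omega\in\mathcal G$ with $\|\Omega\|\le1$. Then $\bar H\Phi\Omega=[h_k,\Phi]\Omega$, and the gap gives $\bar H\preceq\bar H^2/\Delta$. Also $\bra\Omega H_R\ket\Omega\le1$ by \eqref{eq:split}, and $(I-\Phi)^2\preceq2H_R/\theta$. Therefore
\begin{equation}\label{eq:cutoff}
\|\Phi\Omega\|_E\le\frac{c_0}{\theta\sqrt\Delta},\qquad\|\Phi\Omega-\Omega\|\le\sqrt{2/\theta}.
\end{equation}

\emph{Rank cutoff.} Let $r=\lceil R^4\theta^4\rceil$. Let $P$ project onto the $r$ leading right Schmidt vectors of $\widehat\Omega$ at cut $k$, or onto all of them if there are fewer. Each discarded Schmidt coefficient is at most $R/r$, so
\[
\|(I-P)\widehat\Omega\|\le R/\sqrt r\le1/(R\theta^2).
\]
The vectors $P\widehat\Omega$ and $(I-P)\widehat\Omega$ have orthogonal supports on both sides of the cut, so neither $H_L$ nor $H_R$ connects them. Since $\bar H\widehat\Omega=0$,
\[
\|(I-P)\widehat\Omega\|_E^2=-\big\langle(I-P)\widehat\Omega,\ h'P\widehat\Omega\big\rangle\le\theta^{-2}.
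\]
A contraction on the label preserves both bounds. Hence $\|(I-P)\Omega\|\le\theta^{-2}$ and $\|(I-P)\Omega\|_E\le1/\theta$. Applying \eqref{eq:Tany} to $\Phi$ gives $\|\Phi(I-P)\Omega\|_E\le2/\theta$.

Now set $T=\Phi P$, so that $T\Omega=\Phi\Omega-\Phi(I-P)\Omega$. Together with \eqref{eq:cutoff}, this proves \eqref{eq:Tground} with $c_1=c_0/\sqrt\Delta+2$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{peruzzo} A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. \emph{Nat. Commun.} 5, 4213, 2014.
\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.} 9, 4812, 2018.
\bibitem{anschuetz} E. R. Anschuetz and B. T. Kiani. Quantum variational algorithms are swamped with traps. \emph{Nat. Commun.} 13, 7760, 2022.
\bibitem{bittel} L. Bittel and M. Kliesch. Training variational quantum algorithms is NP-hard. \emph{Phys. Rev. Lett.} 127, 120502, 2021.
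\bibitem{qin} Z. Qin. Geometric analysis of variational quantum eigensolver. arXiv:2605.27795, 2026.
\bibitem{you} X. You, S. Chakrabarti, and X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.
\bibitem{wiedmann} M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbr\"uggen, E. Malvetti, and C. Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.
\bibitem{larocca} M. Larocca, N. Ju, D. Garc\'ia-Mart\'in, P. J. Coles, and M. Cerezo. Theory of overparametrization in quantum neural networks. \emph{Nat. Comput. Sci.} 3, 542, 2023.
\bibitem{schon} C. Sch\"on, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf. Sequential generation of entangled multiqubit states. \emph{Phys. Rev. Lett.} 95, 110503, 2005.
\bibitem{white} S. R. White. Density matrix formulation for quantum renormalization groups. \emph{Phys. Rev. Lett.} 69, 2863, 1992.
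\bibitem{hauru} M. Hauru, M. Van Damme, and J. Haegeman. Riemannian optimization of isometric tensor networks. \emph{SciPost Phys.} 10, 040, 2021.
\bibitem{barthel} T. Barthel and Q. Miao. Absence of barren plateaus and scaling of gradients in the energy optimization of isometric tensor network states. \emph{Commun. Math. Phys.} 406, 86, 2025.
\bibitem{zhang} H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, and T. Xiang. Absence of poor local minima in matrix product states. arXiv:2606.09988, 2026.
\bibitem{hastings} M. B. Hastings. An area law for one-dimensional quantum systems. \emph{J. Stat. Mech.}, P08024, 2007.
\bibitem{aklv} I. Arad, A. Kitaev, Z. Landau, and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162, 2013.
\bibitem{huang} Y. Huang. Area law in one dimension: Degenerate ground states and R\'enyi entanglement entropy. arXiv:1403.0327, 2014.
\bibitem{lvv} Z. Landau, U. Vazirani, and T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. \emph{Nat. Phys.} 11, 566, 2015.
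\bibitem{alvv} I. Arad, Z. Landau, U. Vazirani, and T. Vidick. Rigorous RG algorithms and area laws for low energy eigenstates in 1D. \emph{Commun. Math. Phys.} 356, 65, 2017.
\bibitem{shende} V. V. Shende, S. S. Bullock, and I. L. Markov. Synthesis of quantum-logic circuits. \emph{IEEE Trans. Comput.-Aided Des.} 25, 1000, 2006.
\bibitem{agik} D. Aharonov, D. Gottesman, S. Irani, and J. Kempe. The power of quantum systems on a line. \emph{Commun. Math. Phys.} 287, 41, 2009.
\bibitem{whitenoack} S. R. White and R. M. Noack. Real-space quantum renormalization groups. \emph{Phys. Rev. Lett.} 68, 3487, 1992.
\bibitem{hubig} C. Hubig, J. Haegeman, and U. Schollw\"ock. Error estimates for extrapolations with matrix-product states. \emph{Phys. Rev. B} 97, 045125, 2018.
\bibitem{burer} S. Burer and R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103, 427, 2005.
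\bibitem{haeffele} B. D. Haeffele and R. Vidal. Structured low-rank matrix factorization: Global optimality, algorithms, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 42, 1468, 2020.
\bibitem{romero} J. Romero, J. P. Olson, and A. Aspuru-Guzik. Quantum autoencoders for efficient compression of quantum data. \emph{Quantum Sci. Technol.} 2, 045001, 2017.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.
\bibitem{criscitiello} C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. In \emph{NeurIPS}, 2019.
\bibitem{sun} Y. Sun, N. Flammarion, and M. Fazel. Escaping from saddle points on Riemannian manifolds. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\end{document}
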